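# HOW MUCH CAN COUPLING HIDE IN SEMI-SUPERVISED CLASSIFICATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Removing a block of quadratic graph features can leave every prediction unchanged even when that block is useful. How large can the concealed benefit be? A recent construction hides an asymptotic error of $1/64$ and forces error $1/128$ on every reweighting of the linear features. We raise these constants to their optimal limits, $1$ and $1/2$, simultaneously and with probability arbitrarily close to one over the labeled set. On our graphs the full and projected models agree everywhere and are almost always wrong, while the decoupled model makes no mistakes. The theorem covers any number of classes, any fixed label budget and any prescribed positive penalties. Its lower bound applies to every affine predictor followed by graph correction, and it survives small perturbations of the graph. We also prove that the number of spectral coordinates must grow polynomially as these limits are approached. For prescribed labeled vertices, two coordinates attain both limits on an unweighted graph and approach them at bounded degree.

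## 1 INTRODUCTION

Products of spectral coordinates have a part inside the affine span of the coordinates and a complementary part outside it. The Full model gives the two parts common coefficients, Parallel deletes the complement, and Decoupled fits the parts separately. Suppose Full and Parallel return the same class at every vertex. **How much could Decoupled still gain?**

Anonymous (2027, Theorem 1) shows that the gain need not vanish. That theorem uses weighted complete graphs on $128r$ vertices, two coordinates, two classes and one label per class. With probability at least $(63/64)^2$, Full and Parallel agree and have error $2r/(128r-2)$, Decoupled is perfect, and every positive-semidefinite reweighting of the linear features has error at least $r/(128r-2)$. The feature penalties are unequal, and the last bound is proved only at the exact construction. Full remains more than 98% accurate there, so agreement might still have implied approximate redundancy.

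We show that **agreement at every vertex can conceal almost the entire range of accuracy**.

| | Anonymous (2027) | Theorem 1 below |
|---|---|---|
| Decoupled error | $0$ | $0$ |
| Full and Parallel error | tends to $1/64$ | at least $1-\varepsilon$ |
| Linear-feature lower bound | tends to $1/128$ | $1-1/C-\varepsilon$ |
| Probability guarantee | $(63/64)^2$ | $1-\varepsilon$ |
| Classes; labels per class | $2$; $1$ | any $C$; any fixed budget |
| Penalties | one choice and its neighborhood | any prescribed positive values |
| Lower bound under perturbation | not established | proved |

Section 4 states the separation. Section 5 shows that its constants are optimal and that growing dimension is unavoidable. Section 6 treats sparse unweighted graphs. All proofs are in Appendix A.

## 2 RELATED WORK: PROJECTION, ANTI-LEARNING AND GRAPH REALIZATION

Diffusion coordinates (Coifman & Lafon, 2006) and additive covariances (Rasmussen & Williams, 2006, Sec. 2.7) are standard. Plumlee & Joseph (2018) make a Gaussian process orthogonal to its mean space. Bing & Wang (2026) and Takhanov & Assylbekov (2026) bound the risk of kernel regression with unpenalized features through projected kernels. Those results concern regression and do not address what identical decisions can conceal.

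The closest result, and the only earlier one we know on this question, is that of Anonymous (2027). We take the three models from that paper. Theorem 3 adapts its odd-product calculation and its contrast-orientation lemma. Theorem 1 uses a different construction, in which the class is detectable in a symmetrized inner product between vertices but almost undetectable by halfspaces.

Three outside ideas enter that construction. Kowalczyk & Chapelle (2005) analyze geometries on which classifiers are systematically worse than guessing. Hiding values while keeping their product recoverable is the principle of multiplicative secret sharing (Cramer et al., 2000). Babecki & Shiroma (2022) realize prescribed eigenbases by positively weighted graphs near the complete graph. Our contribution is the simultaneous separation and its converses.

## 3 THREE CLASSIFIERS AND TWO LINEAR COMPARISON CLASSES

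Let $L$ be the Laplacian of a connected $N$-vertex graph, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenvectors $u_1=\mathbf 1/\sqrt N,u_2,\dots$. Row $\phi_i$ of $\Phi\in\mathbb R^{N\times d}$ is the vector $(e^{-t\lambda_j/2}u_j(i))_{j\le d}$, scaled to unit length. The linear and quadratic Gram matrices are $G=\Phi\Phi^\top$ and its entrywise square $J=G\circ G$. Let $P$ project orthogonally onto $\operatorname{col}[\mathbf 1,\Phi]$, and put $Q=I-P$. Brackets around a statement denote its indicator.

For positive penalties $(\alpha_\ell,\alpha_q,\tau,\sigma)$, set $a=1/\alpha_\ell$, $\omega=1/\alpha_q$ and $H=\tau L+\sigma I$. Parallel, Full and Decoupled have kernels

$$K_P=H^{-1}+aG+\omega PJP,\qquad K_F=K_P+\omega(J-PJP),\qquad K_D=K_P+\omega QJQ.\tag{1}$$

The *support* $S$ consists of $m$ labeled vertices, and $Y\in\mathbb R^{m\times C}$ holds their centered one-hot labels. Ridge regression with kernel $K$ and a free intercept $c$ has the unique scores satisfying

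$$U=K_{:,S}R_Y+\mathbf 1c^\top,\qquad R_Y=Y-U_S,\qquad \mathbf 1^\top R_Y=0.\tag{2}$$

Adding a multiple of $\mathbf 1\mathbf 1^\top$ to $K$ does not change these scores. Predictions use argmax with a fixed tie order, and $\operatorname{err}$ is the error fraction outside $S$.

A *linear reweighting* is the estimator (2) with $K=H^{-1}+F$, where $F\succeq0$ and $\operatorname{col}F\subseteq\operatorname{col}[\mathbf 1,\Phi]$. This is the comparison class of Anonymous (2027).

We also allow a wider class. A *corrected affine model* starts from any $A\in\mathbb R^{N\times C}$ with columns in $\operatorname{col}[\mathbf 1,\Phi]$. It adds the field $V$ minimizing $\|(A+V)_S-Y\|_F^2+\operatorname{tr}(V^\top HV)$, which gives

$$U=A+(H^{-1})_{:,S}R_Y,\qquad R_Y=Y-U_S.\tag{3}$$

Every linear reweighting has this form, with $A=F_{:,S}R_Y+\mathbf 1c^\top$. The class also contains fits with nonquadratic coefficient penalties, and $A$ may be chosen with knowledge of all true labels.

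## 4 HOW LARGE CAN THE HIDDEN BENEFIT BE?

**Theorem 1 (Maximal masking under random annotation).** *Fix $C\ge2$, a budget $b_*\ge1$, $\varepsilon\in(0,1)$ and any positive penalties. There are integers $n$ and $d=O((C^2b_*^2/\varepsilon)^5)$ with the following property. For every $r\ge1$ there exist a connected positive-weight graph on $nr$ vertices, a time $t>0$ and $C$ equal-sized classes such that, for each $1\le b\le b_*$, a uniformly random support with $b$ labels per class satisfies all of the following with probability at least $1-\varepsilon$:*

1. *Full and Parallel predict the same class at every vertex, and their error is at least $1-\varepsilon$.*
2. *Decoupled is correct at every vertex.*
3. *Every corrected affine model, and hence every linear reweighting, has error at least $1-1/C-\varepsilon$.*

*For each $r$, all three conclusions persist on an event of this probability under sufficiently small changes to the edge weights, the time and the penalties.*

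The dimension and penalties stay fixed as $r$ grows, so the labeled fraction tends to zero. The theorem applies in particular to ten classes and the penalties $(.03,.03,1,.01)$ used in the experiments of Anonymous (2027).

**Why it happens.** Most vertices carry two sparse random vectors $\beta,\beta'$ and a small class marker $\eta\hat e_y$. For a generic orthogonal matrix $O$, put

$$p=\beta+\eta\hat e_y+O\beta',\qquad q=\beta+\eta\hat e_y-O\beta'.$$

The noise prevents a halfspace from reading the marker. For two typical vertices, however, the noise cancels exactly in $p_i\cdot q_j+q_i\cdot p_j$, leaving only whether their classes coincide. A small set of high-leverage vertices makes this expression the leading term of $K_D-K_F$. We then choose the unretained spectrum so that Full and Parallel slightly disfavor the true class. Decoupling reverses that preference.

## 5 CAN THE SEPARATION BE STRENGTHENED?

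An error cannot exceed one, and Decoupled cannot improve on zero. The next theorem addresses the remaining constant and the dimension.

**Theorem 2 (Optimal constants and necessary dimension).** *Consider any connected graph, coordinates and positive penalties.*

1. *For every support, some corrected affine model has error at most $1-1/C$.*
2. *With two classes and one label per class, if Decoupled has zero error, then some linear reweighting has error at most $1/2$.*
3. *Take two equal-sized classes, one uniform label per class, $\varepsilon<1/100$ and $N\ge160(d+2)$. Suppose that, with probability at least $1-\varepsilon$, Decoupled has zero error, Full has error at least $1-\varepsilon$, and every linear reweighting has error at least $1/2-\varepsilon$. Then $d\ge\varepsilon^{-1/3}/80-2$.*

In the binary one-label setting of the earlier theorem, the optimal replacements for $1/64$ and $1/128$ are therefore $1$ and $1/2$. On growing graphs with random supports, the dimension needed to come within $\varepsilon$ of them lies between orders $\varepsilon^{-1/3}$ and $\varepsilon^{-5}$.

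## 6 DOES MASKING REQUIRE DENSE WEIGHTED GRAPHS?

It does not when the labeled vertices are prescribed. In that case the obstruction can also range over the graph penalties.

**Theorem 3 (Two coordinates on unweighted graphs).** *Let $k\ge300$ be even. For $r=1$ and for every sufficiently large $r$, there is a connected simple unweighted graph with $2r(k+1)$ vertices and maximum degree at most $3k$, together with two diffusion coordinates, two equal-sized classes and one labeled vertex per class, for which the following hold. Write $e_*=rk/(r(k+1)-1)\ge k/(k+1)$.*

1. *For all positive penalties, Full and Parallel agree at every vertex and have error $e_*$.*
2. *For all $\tau,\sigma>0$, every linear reweighting has error at least $e_*/2$.*
3. *Decoupled has zero error whenever $\omega\ge13(a+1/\sigma)$.*

At $r=1$ we have $e_*=1$, so both optimal constants are attained exactly. That graph is a clique with two extra vertices, each joined to its own half of the clique.

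## 7 DISCUSSION AND CONCLUSION

Identical Full and Parallel predictions place no nontrivial general bound on the value of the complementary block. This remains true under random annotation, with equal feature penalties, and after an unrestricted search over the affine component.

The results are worst-case statements. The graphs in Theorem 1 are dense and adapted to the prescribed penalties, and their margins and perturbation neighborhoods are very small. Its lower bound keeps $H$ near its prescribed value. Theorem 3 allows sparse graphs and all values of $\tau,\sigma$, but fixes the support. We have not determined the exact dimension exponent, or whether Theorem 1 can hold at bounded degree.

## A PROOFS

Sections A.1–A.4 prove Theorem 1. They construct the features, realize them spectrally, solve the three classifiers and bound all corrected affine models.

### A.1 Features that reveal the class after decoupling

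We use a finite set of *states* $\Omega$, divided into *main* and *auxiliary* states. A *type* is a pair $i=(\nu,y)\in\Omega\times\{1,\dots,C\}$, with class $y_i=y$. It is main or auxiliary according to its state.

**Lemma 1 (Hidden class signal).** *For $C\ge2$ and $0<\delta<1$, there are $d=O(C+\delta^{-5})$, a state set $\Omega$, a symmetric reflexive relation called conflict on its main states, and a unit vector $\xi_i\in\mathbb R^{d-1}$ and scalar $\varsigma_i$ for each type, with the properties below. Let $\Xi$ have rows $\xi_i$, let $P_0$ project onto $\mathcal L=\operatorname{col}[\mathbf 1,\Xi,\varsigma]$, and put $Q_0=I-P_0$ and $J_0=(\Xi\Xi^\top)\circ(\Xi\Xi^\top)$.*

*(a) At most $\delta|\Omega|$ states are auxiliary. Each main state conflicts with at most $\delta|\Omega|$ states.*

*(b) For a uniform type, $\xi$ and $\varsigma$ are centered and independent, and $\varsigma$ is nonconstant. The $C$ types of an auxiliary state share one vector $\xi$. The auxiliary rows of $[\mathbf 1,\Xi]$ have rank $d$.*

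*(c) There are $\mu>0$ and reals $a_0,a_F,a_D$ such that, whenever main types $i,j$ are equal or have nonconflicting states,*

$$\begin{aligned}
\big|\mu^{-1}(J_0-P_0J_0P_0)_{ij}-a_F-a_0[i=j]\big|&\le\delta,\\
\big|\mu^{-1}(Q_0J_0Q_0)_{ij}-a_D-a_0[i=j]-[y_i=y_j]\big|&\le\delta.
\end{aligned}$$

*(d) There is $\theta\in(0,1]$ such that, for every nonzero $g\in\mathcal L$, at most $\delta|\Omega|$ main states $\nu$ satisfy both*

$$\min_y g(\nu,y)\le\theta\|g\|_\infty,\qquad \max_y g(\nu,y)\ge-\theta\|g\|_\infty.$$

*Proof.* **Sparse noise that avoids hyperplanes.** Put

$$M=\lceil9/\delta\rceil,\qquad k=\lceil(36/\delta)^2\rceil,\qquad D=8C+\lceil4k^2/\delta\rceil.$$

Choose $O\in SO(D)$ with every square minor nonzero. Almost every $O$ qualifies, because each minor is analytic on the connected group $SO(D)$ and is nonzero at some signed permutation matrix. If $f$ has exactly $j\ge1$ nonzero entries, then $O^\top f$ has at most $j-1$ zeros. Hence

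$$|\operatorname{supp}f|+|\operatorname{supp}O^\top f|\ge D+1\qquad(f\ne0).\tag{4}$$

Let $\mathcal B$ consist of the vectors in $\{0,\pm1\}^D$ with exactly $k$ nonzero entries, none in the first $C$ positions. A main state is $\nu=(\beta,\beta',\ell,\zeta)$, where $\beta,\beta'\in\mathcal B$, $\ell\in\{\pm1,\dots,\pm M\}$, and $\zeta$ is a vertex of a regular $2M$-gon on the unit circle.

Two main states conflict if they have the same $|\ell|$, their $\beta$-supports meet, or their $\beta'$-supports meet. The fraction conflicting with a given state is at most $1/M+2k^2/(D-C)\le\delta$.

For any function $\alpha$ and any nonzero $(f,f',f'')\in\mathbb R^D\times\mathbb R^D\times\mathbb R^2$, we claim that

$$g_0(\nu)=\alpha(\ell)+f\cdot(\beta+O\beta')+\ell f'\cdot(\beta-O\beta')+f''\cdot\zeta\tag{5}$$

vanishes on at most a fraction $\delta/3$ of main states. If $f''\ne0$, the fraction is at most $1/M$, since a line meets a circle at most twice.

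Otherwise, the coefficient of $(\beta,\beta')$ is $(f,O^\top f)+\ell(f',-O^\top f')$. Suppose it had at most $D/2$ nonzero entries for two values of $\ell$. Then both $(f,O^\top f)$ and $(f',-O^\top f')$ would have at most $D$ nonzero entries, contradicting (4). So for all but one $\ell$, one of $\beta,\beta'$ has at least $D/4-C\ge D/8$ available positions with nonzero coefficient.

The number of those positions in its random support is hypergeometric, with mean at least $k/8$ and variance at most $k/4$. By Chebyshev's inequality it is below $k/16$ with probability at most $64/k$. Erdős (1945) proves that a sum of $j$ nonzero reals with independent uniform signs takes any given value with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$. Therefore

$$\Pr(g_0=0)\le\frac1{2M}+\frac{64}k+\frac4{\sqrt k}\le\frac\delta3,$$

which proves the claim.

On any set containing a larger fraction of main states, the linear map sending $(f,f',f'')$ to (5), modulo functions of $\ell$, is thus injective. It is bounded below on the unit sphere, and there are finitely many such sets. Hence there is $\theta_0>0$ with

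$$\Pr(|g_0|\le\theta_0)\le\delta/3\quad\text{for every }\alpha\text{ and every unit }(f,f',f'').\tag{6}$$

**The coordinates.** Fix $\eta>0$ with $(1+M)\eta\le\theta_0/2$, and let $\hat e_y=e_y-C^{-1}\sum_{c\le C}e_c\in\mathbb R^D$. For a main type define

$$p=\beta+\eta\hat e_y+O\beta',\qquad q=\beta+\eta\hat e_y-O\beta',\qquad x=(p,\ell q).$$

For equal or nonconflicting main types we have $\beta_i\cdot\beta_j=\beta_i'\cdot\beta_j'$, both sides being $k$ or both being $0$. It follows that

$$p_i\cdot q_j+q_i\cdot p_j=2\eta^2\big([y_i=y_j]-1/C\big).\tag{7}$$

Let $R$ be a large parameter. For every $\ell,\zeta$ and every standard basis vector $e$ of $\mathbb R^D$, add four auxiliary states, with

$$x=\pm(R^2e,-e/\ell)\qquad\text{and}\qquad x=\pm(0,R^3e)$$

for all classes. Since $|\mathcal B|\ge D$, their fraction is at most $4D/|\mathcal B|^2\le\delta$.

Given $R$, choose $\rho>\max_i\|x_i\|$ with $\max_i\|x_i\|^2/\rho^2\le\theta_0/2$. For $\kappa>0$ and every type, put

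$$z=\operatorname{sign}(\ell)e_{|\ell|}\in\mathbb R^M,\qquad w=\sqrt{\rho^2-\|x\|^2}\,\zeta,\qquad \xi=\frac{(z,\kappa x,\kappa w)}{\sqrt{1+\kappa^2\rho^2}}.$$

These are unit vectors, and $d=M+2D+3$.

On main types, an affine function of $\xi$ has the form $\alpha(\ell)+f\cdot p+\ell f'\cdot q+f''\cdot w/\rho$. If $(f,f',f'')=0$, it does not depend on the class. Otherwise, scale that vector to unit length. The function then differs from (5) by at most $\theta_0$. By (6),

$$\text{an affine function of }\xi\text{ takes both strict signs on at most a fraction }\delta/3\text{ of main states.}\tag{8}$$

**The projection.** Three symmetries hold separately on main and on auxiliary types:

- Given $\ell$, the vector $x$ has mean zero.
- Given all other variables, $\zeta$ has mean zero.
- There is a bijection that negates $\ell$ and the second half of $x$, and preserves $\zeta$ and the first half of $x$.

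The column blocks $\mathbf 1,z,x,w$ are therefore mutually orthogonal on both sets of types. Each block has full column rank on the auxiliary types. This gives the assertions about $\xi$ alone in (b). Until $\varsigma$ is introduced, let $P_0$ project onto these four blocks. It does not depend on $\kappa$.

Expand

$$(1+\kappa^2\rho^2)^2(J_0)_{ij}=(z_i\cdot z_j)^2+2\kappa^2(z_i\cdot z_j)(x_i\cdot x_j+w_i\cdot w_j)+O(\kappa^4).\tag{9}$$

The first term is the Gram matrix of the $M$ indicators of the values of $|\ell|$. By the symmetries, each indicator projects to the constant $1/M$. The features $z\otimes w$ project to zero. The features $\psi=z\otimes x$ are orthogonal to $\mathbf 1,z,w$, so their projection at type $i$ is

$$\pi_i=\big(\Sigma^{(o)}\Sigma^{-1}x_i\big)_{o=1}^M,\qquad \Sigma=\sum_jx_jx_j^\top,\qquad \Sigma^{(o)}=\sum_jz_{j,o}\,x_jx_j^\top.$$

With $n_0=8MC$, summing over the auxiliary types gives, as $R\to\infty$,

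$$\Sigma=\begin{pmatrix}Mn_0R^4I+O(1)&0\\0&Mn_0R^6I+O(1)\end{pmatrix},\qquad
\Sigma^{(o)}=-\frac{n_0R^2}{o}\begin{pmatrix}0&I\\I&0\end{pmatrix}+O(1).$$

For a main type, block $o$ of $\pi_i$ is therefore $-(0,p_i)/(oMR^2)+O(R^{-4})$. For two main types,

$$\pi_i\cdot\psi_j=-\frac{p_i\cdot q_j}{MR^2}+O(R^{-4}),\qquad \pi_i\cdot\pi_j=O(R^{-4}).\tag{10}$$

The features $\psi$ contribute $\psi_i\cdot\psi_j-\pi_i\cdot\pi_j$ to $J_0-P_0J_0P_0$ and $(\psi_i-\pi_i)\cdot(\psi_j-\pi_j)$ to $Q_0J_0Q_0$, up to their common factor in (9). The two explicit terms of (9) vanish on nonconflicting pairs and sum to $1+2\kappa^2\rho^2$ on the diagonal. Put

$$\mu_0=\frac{4\kappa^2\eta^2}{MR^2},\quad \mu=\frac{\mu_0}{(1+\kappa^2\rho^2)^2},\quad a_0=\frac{1+2\kappa^2\rho^2}{\mu_0},\quad a_F=-\frac1{M\mu_0},\quad a_D=a_F-\frac1C.$$

Equations (7), (9) and (10) give (c) with error $O(R^{-2})+O_{R,\rho}(\kappa^2)$. Choose $R$, then $\rho$, then $\kappa$, so that this error is at most $\delta/2$.

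**Making the halfspace bound stable.** Let $n_1=\lceil3Cd/\delta\rceil$. Replace each state by $n_1^2$ copies, indexed by one of $n_1$ rotations $\Theta$ and one of $n_1$ distinct reals $\varsigma$ with sum zero. The copy has vectors $\Theta\xi$, and conflicts are inherited. Properties (a) and (b) hold.

The column $\varsigma$ is orthogonal to every function of $\xi$, so including it does not change the matrices in (c). Since $[\mathbf 1,\Xi]$ has full column rank, (c) holds by continuity when all rotations are near the identity.

Draw the rotations independently from Haar measure restricted to such a neighborhood. Almost surely, for each original type, any $d$ of its $n_1$ rotated vectors are affinely independent. Fix such an outcome.

Let $g\in\mathcal L$ be nonzero. For all but at most one value of $\varsigma$, it is a nonzero affine function of $\xi$, and so vanishes on at most $d-1$ rotations of each type. Applying (8) for each fixed $\Theta,\varsigma$, the fraction of main states with $\min_yg\le0\le\max_yg$ is at most

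$$\frac\delta3+\frac{C(d-1)+1}{n_1}\le\delta.$$

If (d) failed for every $\theta$, take violating functions of unit norm as $\theta\to0$. A subsequence converges and has a fixed violating set of states. Its limit contradicts the last bound. □

### A.2 Realizing the features on a graph

Apply Lemma 1 with $\delta=\varepsilon/(20C^2b_*^2)$. Let $n=C|\Omega|$, and take $r$ vertices of each type, so that $N=nr$. For a matrix $Z$ indexed by types, $Z^\uparrow$ denotes the vertex-indexed matrix obtained by copying entries. The matrices $Z^\uparrow/r$ and $Z$ have the same nonzero eigenvalues. We fix $r$ and let a parameter $\gamma>0$ tend to zero.

**The retained spectrum.** Rotate the coordinates so that $\Xi^\top\Xi/n=\operatorname{diag}(v_2,\dots,v_d)$ with $v_2\ge\dots\ge v_d>0$. Let $\bar u_j$ be the normalized columns of $\Xi$. Set

$$h=\frac1{\tau+\sigma},\qquad t=\gamma^{-2},\qquad \lambda_j=1-\gamma+\gamma^2\log(1/v_j),\qquad s^2=e^{-(1-\gamma)/\gamma^2}.$$

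Then $e^{-t\lambda_j}=s^2v_j$ and $rs^2=o(\gamma)$. Define

$$E_0=\sum_{j=2}^d\Big(\frac1{\tau\lambda_j+\sigma}-h\Big)\bar u_j\bar u_j^\top.$$

Each coefficient is $\tau h^2\gamma+O(\gamma^2)$, so $E_0\succeq0$.

Our target coordinates are $(1,s\xi_i)/\sqrt{1+s^2}$. Write $G_s,J_s$ for their Gram matrices on types, and put

$$F_s=aG_s+\omega P_0J_sP_0-(a+\omega)\mathbf 1\mathbf 1^\top=O(s^2),\qquad \bar\mu=\frac{\omega\mu s^4}{(1+s^2)^2}.$$

Since $(1+s^2)^2J_s=\mathbf 1\mathbf 1^\top+2s^2\Xi\Xi^\top+s^4J_0$,

$$\omega(J_s-P_0J_sP_0)=\frac{\bar\mu}\mu(J_0-P_0J_0P_0),\qquad \omega Q_0J_sQ_0=\frac{\bar\mu}\mu Q_0J_0Q_0.\tag{11}$$

**The unretained spectrum.** Define a matrix on classes and a matrix on main types by

$$\Gamma_{yc}=\frac{(y+c)\bmod C}{4C}-\frac{[y=c]}2,\qquad
B_{ij}=\Gamma_{y_iy_j}+\Lambda\,(2[y_i=y_j]-1)\,[\nu_i,\nu_j\text{ conflict}].$$

The matrix $\Gamma$ is symmetric with constant row sums. Entries within a row differ by at least $1/(4C)$. Its off-diagonal entries lie in $[0,1/4)$ and its diagonal entries in $[-1/2,-1/4)$.

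By the rank assertion in (b), every vector on main types extends to a vector orthogonal to $[\mathbf 1,\Xi]$. Let $X$ be a linear extension map, whose main block is therefore the identity. Let $Y_e$ be $X$ times the one-hot class matrix of the main types.

Let $Y_a$ have entries $[y_i=c]-1/C$ on auxiliary rows and zero on main rows. Its columns are also orthogonal to $[\mathbf 1,\Xi]$, because the types of an auxiliary state share their features. With $\mathrm{mm}$ denoting the main block, set

$$E=E_0+X\big[r\bar\mu B-(rF_s+E_0)_{\mathrm{mm}}\big]X^\top+\gamma\big[\Lambda_1(Y_aY_e^\top+Y_eY_a^\top)-\Lambda_2Y_aY_a^\top\big].\tag{12}$$

The constants $\Lambda,\Lambda_1$ are chosen in A.3, independently of $\gamma$ and $\Lambda_2$. Take $\Lambda_2$ so large that $\Lambda_1^2\|Y_e\|_2^2/\Lambda_2\le\tau h^2/2$. Define $H$ and $L$ by

$$H^{-1}=hI+(\sigma^{-1}-h)\frac{\mathbf 1\mathbf 1^\top}N+\frac{E^\uparrow}r,\qquad L=\frac{H-\sigma I}\tau.$$

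We have $E\mathbf 1=0$, so $L\mathbf 1=0$. As $\gamma\to0$, $L$ tends to $I-\mathbf 1\mathbf 1^\top/N$. For small $\gamma$ it is therefore the Laplacian of a complete graph with positive weights.

The last two terms of (12) annihilate $[\mathbf 1,\Xi]$. The middle term is $\preceq o(\gamma)I$, because $E_0\succeq0$. Completing the square bounds the last term by $\gamma(\Lambda_1^2/\Lambda_2)Y_eY_e^\top$. Thus, orthogonally to the lifted columns of $[\mathbf 1,\Xi]$, every eigenvalue of $H^{-1}$ is at most $h+\tau h^2\gamma/2+o(\gamma)$.

It follows that $0,\lambda_2,\dots,\lambda_d$ are the lowest eigenvalues of $L$, with a strict gap to the next. Since $\sqrt N u_j(i)=\xi_{ij}/\sqrt{v_j}$, the diffusion coordinates are exactly the target coordinates.

**Completing the affine span.** Call the kernels (1) *ideal* when they use this graph and the projector $P_0^\uparrow/r$. The graph's own affine span lacks $\varsigma$, because its first normalized coordinate is constant. A final perturbation supplies that direction.

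For $2\le j\le d$, replace $u_j(i)$ by $(1+\varrho\varsigma_i)u_j(i)$ and renormalize. By (b), the new vectors are orthonormal and orthogonal to $\mathbf 1$. Conjugate $L$ by an orthogonal matrix that fixes $\mathbf 1$, performs this replacement and tends to $I$ as $\varrho\to0$. The spectrum is unchanged, and the weights stay positive for small $\varrho$. The first normalized coordinate becomes

$$(1+s^2)^{-1/2}-\varrho s^2(1+s^2)^{-3/2}\varsigma_i+O(\varrho^2).$$

For small $\varrho\ne0$, the matrix $[\mathbf 1,\Phi]$ thus has full rank $d+1$, and its column space converges to the lift of $\mathcal L$. The actual projector and kernels converge to the ideal ones.

At such a graph, full rank and the spectral gap make the projector and kernels continuous in the weights, time and penalties. They do not depend on the choice of bases within retained eigenspaces. To prove Theorem 1, including persistence, it now suffices to prove its conclusions for every graph whose projector and kernels are sufficiently close to the ideal ones.

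### A.3 The three classifications

Call a support with $b\le b_*$ labels per class *good* if its vertices are main and their states are pairwise nonconflicting. By (a), each sampled vertex is auxiliary with probability at most $\delta$, and each sampled pair conflicts with probability at most $\delta$. The latter bound also holds without replacement, because the removed vertex conflicts with itself. A support is therefore good with probability at least $1-m^2\delta\ge1-\varepsilon$.

Fix a good support. Call a vertex *clean* if it is main and conflicts with no labeled vertex. Clean vertices are unlabeled, and their fraction is at least $1-(m+1)\delta\ge1-\varepsilon$.

Equation (12) gives $E_{\mathrm{mm}}/r=\bar\mu B-(F_s)_{\mathrm{mm}}$. By (11), up to a constant matrix, each ideal kernel restricted to main vertices is

$$hI+\bar\mu Z^\uparrow,\qquad
Z=\begin{cases}B&\text{Parallel},\\ B+\mu^{-1}(J_0-P_0J_0P_0)_{\mathrm{mm}}&\text{Full},\\ B+\mu^{-1}(Q_0J_0Q_0)_{\mathrm{mm}}&\text{Decoupled}.\end{cases}\tag{13}$$

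We omit $\uparrow$ from now on. Equation (2) yields

$$R_Y=\frac Y{1+h}+O(\bar\mu),\qquad c^\top=-\frac{\bar\mu}m\mathbf 1^\top Z_{SS}R_Y.$$

**Labeled vertices.** Here $U_S=hY/(1+h)+O(\bar\mu)$, so all three models are correct.

**Auxiliary vertices.** For auxiliary $i$ and $j\in S$, equation (12) gives

$$E_{ij}=\gamma\Lambda_1([y_i=y_j]-1/C)+O(\gamma),$$

where the implied constant is independent of $\Lambda_1,\Lambda_2$. The feature kernels are constant up to $O(s^2)$. In each model, the true class therefore leads every rival by

$$\frac{\gamma b}{r(1+h)}\big(\Lambda_1+O(1)\big)+O(s^2).$$

Choose $\Lambda_1$ large. All three models are then correct here for small $\gamma$.

**Unlabeled main vertices.** Up to a class-independent shift, a positive factor and an $O(\bar\mu)$ error, the score of class $c$ at $i$ is

$$\mathcal S_c(i)=\frac1b\sum_{j\in S:\,y_j=c}(Z_{ij}-\bar Z_j),\qquad \bar Z_j=\frac1m\sum_{j'\in S}Z_{j'j}.$$

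The support is good and balanced, and $\Gamma$ has constant row sums. By (c), all $\bar Z_j$ in a given model lie within $\delta$ of one constant.

Call class $c$ *flagged* if one of its labeled vertices conflicts with $i$. For unflagged classes, up to a common shift and an error of at most $2\delta$,

$$\mathcal S_c(i)=\Gamma_{y_ic}\quad\text{(Full and Parallel)},\qquad \mathcal S_c(i)=\Gamma_{y_ic}+[c=y_i]\quad\text{(Decoupled)}.\tag{14}$$

A flag adds at least $\Lambda/b$ to the score if $c=y_i$, and subtracts at least $\Lambda/b$ otherwise. All other differences between class scores are bounded independently of $\Lambda$. Choose $\Lambda$ so that flags dominate those differences.

If the true class is flagged, it wins in all three models. Otherwise, every flagged class loses to the true class, and (14) decides among the unflagged classes. Since $4\delta<1/(4C)$, Full and Parallel both select the unique unflagged maximizer of $\Gamma_{y_ic}$. Decoupled selects $y_i$, because $1+\Gamma_{y_iy_i}\ge1/2$.

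At a clean vertex no class is flagged and $\Gamma_{y_iy_i}$ is the smallest entry of its row, so Full and Parallel are wrong. This proves conclusions 1 and 2 for the ideal kernels when $\gamma$ is small. Every winner is strict and there are finitely many supports, so the conclusions also hold for all sufficiently close kernels.

### A.4 Every corrected affine model stays near chance

Take a graph whose projector and kernels are close to the ideal ones, and a good support. By (13), its Parallel kernel on main vertices is a constant matrix plus $hI+\bar\mu\widetilde B$. We may require $|\widetilde B_{ij}-B_{ij}|\le1/16$ for all main $i,j$.

Consider any model (3) and two classes $y\ne y'$. Put

$$f=U(e_y-e_{y'}),\qquad \chi=R_Y(e_y-e_{y'}),\qquad v=Y(e_y-e_{y'}).$$

Thus $v$ is $1$ on labels of class $y$, $-1$ on labels of class $y'$, and zero elsewhere. The columns of $K_P-H^{-1}$ lie in $\operatorname{col}[\mathbf 1,\Phi]$. Hence there is $g$ in that space such that, on main vertices,

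$$f=g+(hI+\bar\mu\widetilde B)_{:,S}\,\chi.$$

Using $\chi=v-f_S$ gives

$$\chi=\frac{v-g_S}{1+h}+O\big(\bar\mu(1+\|g\|_\infty)\big),\tag{15}$$

with a constant independent of the affine component $A$.

Partition the vertices into $N/C$ groups, each consisting of one copy of the $C$ types of a state. Suppose the vertices $i,i'$ of classes $y,y'$ in a clean group are both classified correctly. Then $f_i\ge0\ge f_{i'}$. We claim that, for small $\gamma$,

$$g\ne0,\qquad g_i\ge-\tfrac\theta4\|g\|_\infty,\qquad g_{i'}\le\tfrac\theta4\|g\|_\infty.\tag{16}$$

If $\|g\|_\infty>1/(16C)$, then (15) gives $f-g=O(\bar\mu\|g\|_\infty)$ at $i$ and $i'$, which proves (16).

If $\|g\|_\infty\le1/(16C)$, use the entries of $\Gamma$:

$$\widetilde B_{iS}v\le b(\Gamma_{yy}-\Gamma_{yy'})+\frac b8\le-\frac b8,\qquad |\widetilde B_{iS}g_S|\le m\|g\|_\infty\le\frac b{16}.$$

By (15), $\widetilde B_{iS}\chi<0$ for small $\gamma$, and symmetrically $\widetilde B_{i'S}\chi>0$. Thus $g_i>0>g_{i'}$, which again proves (16).

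If the actual projector is close enough to the ideal one, every such $g$ lies within $\theta\|g\|_\infty/4$ in sup norm of the lift of some $g^0\in\mathcal L$. Then $\|g^0\|_\infty\ge\|g\|_\infty/2$, and (16) places the group's state in the exceptional set of Lemma 1(d) for $g^0$.

For each pair of classes, the clean groups in which both vertices are correct therefore make up at most a fraction $\delta$ of all groups. A fraction at least $1-(m+1+C^2)\delta\ge1-\varepsilon$ of groups are clean and contain at most one correct vertex. The error is at least $(1-\varepsilon)(1-1/C)$.

None of the smallness conditions depends on $A$. Choose $\gamma$ to meet them, and then choose $\varrho$ as in A.2. This proves Theorem 1. □

### A.5 Proof of the converses

**Part 1.** Let $\Pi_S$ be the diagonal indicator matrix of $S$, and take $A=\kappa\mathbf 1e_c^\top$. The coefficient of $\kappa$ in column $c$ of (3) is

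$$\mathbf 1-(H+\Pi_S)^{-1}\Pi_S\mathbf 1=\sigma(H+\Pi_S)^{-1}\mathbf 1.$$

It is entrywise positive, because an irreducible positive-definite matrix with nonpositive off-diagonal entries has a positive inverse. The other columns do not depend on $\kappa$. For large $\kappa$ the model predicts $c$ everywhere. Choose the most frequent class outside $S$.

**A binary score formula.** For classes $\pm1$ and $S=\{j_+,j_-\}$, let $v=e_{j_+}-e_{j_-}$. Solving (2) shows that the difference of the two class scores is $2/(2+v^\top Kv)$ times

$$\mathcal M_K(i)=(Kv)_i-\tfrac12\big[(Kv)_{j_+}+(Kv)_{j_-}\big].\tag{17}$$

Thus $\mathcal M_K$ determines the prediction, and it is linear in $K$.

**Part 2.** Put $F_D=K_D-H^{-1}$. Vertices with equal feature rows have equal rows in $F_D$. If $\phi_{j_+}=\phi_{j_-}$, then $F_Dv=0$, and $F=0$ reproduces Decoupled.

Otherwise $\Delta=v^\top F_Dv>0$. Choose an affine function $g_0$ of $\phi$ with $g_0(j_\pm)=\pm\Delta/2$. The line through $\phi_{j_+}$ and $\phi_{j_-}$ meets the unit sphere only at those points. Hence a generic affine function $g_1$ vanishing at both is nonzero at every other feature row.

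For $g=g_0\pm\kappa g_1$, take $F=gg^\top/\Delta\succeq0$. Then $\mathcal M_F=g$. At unlabeled vertices sharing a feature row with a labeled vertex, both choices reproduce Decoupled and are correct. At every other unlabeled vertex, they give opposite predictions for large $\kappa$. One of them has error at most $1/2$.

**Part 3.** If the two classes in a vertex set are not strictly affinely separable, then zero lies in the convex hull of its vectors $y_i(1,\phi_i)$. By Carathéodory's theorem, some subset of at most $d+2$ vertices supports probability vectors $\pi^+,\pi^-$ on the two classes with $P(\pi^+-\pi^-)=0$. Remove such subsets successively until an affine $g$ satisfies $y_ig_i>0$ on the remainder. Let $n_*$ be the number of removed subsets.

Suppose at most $N/40$ vertices were removed. In each class, mark the $\lceil N/20\rceil$ remaining vertices with smallest $|g|$. Both labels are marked with probability at least $1/100>\varepsilon$. For such a support and large $\kappa$, equation (17) shows that $F=\kappa gg^\top$ is correct at every remaining vertex whose $|g|$ is at least that of its class's label. Its error is then at most

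$$\frac{N/40+N/10}{N-2}\le\frac14,$$

contradicting the hypothesis. Therefore $n_*\ge N/(40(d+2))\ge4$.

Call a triple $(i,j_+,j_-)$ with $i\notin\{j_+,j_-\}$ *reversed* if, on that support, Decoupled is correct at $i$ and Full is wrong. By hypothesis, at most $2\varepsilon(N/2)^2N$ triples are not reversed. A reversed triple must have $y_i\mathcal M_{K_\times}(i)<0$, where

$$K_\times=K_F-K_D=\omega(PJQ+QJP).$$

Choose one removed subset, with vectors $\pi_0^\pm$, and an unordered pair of others, with vectors $\pi_1^\pm,\pi_2^\pm$. Sum $y_i\mathcal M_{K_\times}(i)$ with weight $\pi_0^++\pi_0^-$ on $i$ and weight $\pi_1^+\otimes\pi_2^-+\pi_2^+\otimes\pi_1^-$ on $(j_+,j_-)$. The terms independent of $i$ cancel, leaving

$$(\pi_0^+-\pi_0^-)^\top K_\times(\pi_1^+-\pi_1^-+\pi_2^+-\pi_2^-)=0,$$

because $QK_\times Q=0$. Some triple in this sum is therefore not reversed. The subsets are disjoint, so different choices give different triples. Consequently

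$$\varepsilon N^3\ge n_*(n_*-1)(n_*-2)\ge(n_*/2)^3\ge\Big(\frac N{80(d+2)}\Big)^3.$$

This proves Theorem 2. □

### A.6 Proof for unweighted graphs

**The graph.** Each of two mirror sides, $+$ and $-$, consists of $r$ stars with one hub and $k$ leaves. If $r=1$, join all $2k$ leaves into a clique.

For large $r$, use Friedman's theorem (Friedman, 2008; Bordenave, 2015). For fixed even degree $\Delta\ge4$, a uniformly random simple $\Delta$-regular graph has second adjacency eigenvalue at most $2\sqrt{\Delta-1}+1$ with probability tending to one as its order grows. Choose a $2k$-regular graph on $r$ vertices with Laplacian gap at least $k$, and place a copy on the hubs of each side.

Also choose a $k$-regular graph on the $rk$ mirror pairs of leaves, with Laplacian gap at least $k/2$. Replace each of its edges by all four edges between the two pairs. The maximum degree is at most $3k$.

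Give each hub the sign of its side as its class, and each leaf the opposite sign. Label one mirror pair of hubs $j_\pm$.

**The second eigenvector.** Call a vector even or odd according to its behavior under reflection. Vectors constant on the four cells, given by side and hub or leaf status, form an invariant subspace of $L$.

On its orthogonal complement, the Rayleigh quotient is at least $k$ even without the star edges. Indeed, hub edges contribute at least $k$, and leaf edges contribute at least $k$ on even vectors and exactly $2k$ on odd vectors.

The even cell-constant eigenvalues are $0$ and $k+1$. On odd cell-constant vectors, $L$ acts on the hub and leaf values by

$$\begin{pmatrix}k&-k\\-1&2k+1\end{pmatrix}.$$

Let $\varkappa\in(k+1,k+2)$ solve $\varkappa=k+1+k/\varkappa$. Then $(\varkappa,1)$ has eigenvalue $k-k/\varkappa\in(0,k)$, and the other eigenvalue exceeds $k$. So the graph is connected, and this vector gives the simple eigenvalue $\lambda_2$.

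Choose $t>0$ by $e^{-t\lambda_2}=(k+\varkappa^2)/(3k(k+1))<1$. Writing $\Phi=[c,p]$, the hub and leaf rows are

$$(c_h,\pm p_h)=\frac{(\sqrt{3k},\pm\varkappa)}{\sqrt{3k+\varkappa^2}},\qquad (c_l,\pm p_l)=\frac{(\sqrt{3k},\pm1)}{\sqrt{3k+1}}.$$

**The scores.** The only odd quadratic feature is $\sqrt2\,c_ip_i$, and the odd part of the affine span is spanned by $p$. The feature therefore projects to $\sqrt2\,\bar c\,p_i$, where

$$\bar c=(1-\vartheta)c_h+\vartheta c_l,\qquad \vartheta=\frac{kp_l^2}{p_h^2+kp_l^2}.$$

Even features do not contribute to (17), and $\mathcal M_K$ is odd. On the positive side,

$$\mathcal M_K(i)=(H^{-1}v)_i+2p_ip_h(a+2\omega T_i),\qquad
T_i=\begin{cases}\bar c^2&\text{Parallel},\\ c_ic_h&\text{Full},\\ \bar c^2+(c_i-\bar c)(c_h-\bar c)&\text{Decoupled}.\end{cases}\tag{18}$$

Identify odd vectors with their values on the positive side. There $H$ acts as an irreducible positive-definite matrix with nonpositive off-diagonal entries, so its inverse is positive. Hence $(H^{-1}v)_i>0$ on that side. Applying the same inverse to the positive eigenvector $(\varkappa,1)$ shows that, at a leaf,

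$$(H^{-1}v)_i\le\frac1{\varkappa(\tau\lambda_2+\sigma)}\le\frac{2p_lp_h}\sigma.\tag{19}$$

For Full and Parallel every term of (18) is positive. Both predict the side, and so misclassify exactly the $2rk$ leaves. This proves part 1.

Decoupled is correct at hubs, where $T_i>0$. For $k\ge300$ we have $c_h<0.1$, $c_l>0.999$ and $0.249<\vartheta<0.252$, so $\bar c<0.327$. At a leaf,

$$T_i=\bar c^2-\vartheta(1-\vartheta)(c_l-c_h)^2<0.107-0.150<-0.04.$$

By (18) and (19), $\mathcal M_{K_D}(i)<2p_lp_h(1/\sigma+a-0.08\omega)$ at every leaf on the positive side. This is negative when $\omega\ge13(a+1/\sigma)$. Reflection handles the other side and proves part 3.

Finally, let $i_\pm$ be a mirror pair of leaves. Every affine $g$ satisfies $g(i_+)-g(i_-)=(p_l/p_h)\,v^\top g$. For any linear reweighting $K=H^{-1}+F$, it follows that

$$\mathcal M_K(i_+)-\mathcal M_K(i_-)=2(H^{-1}v)_{i_+}+\frac{p_l}{p_h}v^\top Fv>0.$$

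Classifying both leaves correctly would require $\mathcal M_K(i_+)\le0\le\mathcal M_K(i_-)$. Each of the $rk$ pairs therefore contains a mistake. This proves part 2 and completes the proof of Theorem 3. □
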